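# A Sharp Perturbation Theorem for Stochastic Chains with Positive Absolute Probability Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly a time-varying averaging network can amplify relative errors in its weights. Consider a chain of $n\times n$ stochastic matrices, $n\ge3$, with an absolute probability sequence whose $r$-th smallest entry at time $k$ is at least $e^{-\ell_r(k)}$, where $\ell_1\ge\dots\ge\ell_{n-2}\ge1$ are non-decreasing in $k$. We show that relative errors of size $\theta/(\ell_1\cdots\ell_{n-2})$ change every backward product by $O_n(\theta)$, whatever its length. For small $\theta$, they preserve both ergodicity and non-ergodicity. No aperiodicity or connectivity is assumed. The product $\ell_1\cdots\ell_{n-2}$ has the optimal order whenever the $\ell_r$ satisfy a doubling condition and grow at most logarithmically. For strongly aperiodic chains, we deduce a version in terms of flows: if approximate reciprocity holds up to time $k$ with slack $\beta(k)$, then relative errors $O((1+\beta(k))^{-(n-2)})$ do not affect ergodicity, and this exponent is best possible.

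## 1 Introduction

The conclusions of the Perron-Frobenius theorem are robust. Whether a stochastic matrix has a unique stationary vector depends only on its graph. If the entries of an irreducible stochastic matrix are changed by a small relative amount $\varepsilon$, the entries of that vector change by a relative amount $O(n\varepsilon)$, however small they are [2, 3]. This is why static networks can be analyzed without knowing their weights accurately.

For time-varying networks, Kolmogorov's absolute probability sequences [4] take the place of the stationary vector. Parasnis, Franceschetti and Touri [1] showed that a strongly aperiodic chain has a uniformly positive absolute probability sequence exactly when it is *approximately reciprocal*. They also showed that the sequence is then unique exactly when the infinite flow graph is connected. Both conditions survive multiplication of the weights by bounded factors.

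The aim behind [1] is to find connectivity conditions that are necessary as well as sufficient for convergence. This raises a prior question. When reciprocity or uniform positivity deteriorates, how accurately must the weights be known before the behavior of the network is determined? We answer it in terms of the absolute probability sequence.

1. We prove a perturbation bound that does not depend on the time horizon (Theorem 1). Errors are amplified by at most a constant times a product of $n-2$ logarithms, one for each of the $n-2$ smallest entries of a positive absolute probability sequence.
2. For strongly aperiodic chains, we express the admissible error through the slack in approximate reciprocity, which we allow to grow with time (Theorem 2).
3. We show that both results have the optimal order, under a doubling condition and at most logarithmic growth (Theorem 3). Each of the $n-2$ factors is needed, even when they grow at different rates.
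4. We extend Theorem 1 to continuous time (Theorem 4). We also treat networks in which at most $d$ agents at a time have negligible social power. There the exponent is at most $d$, regardless of $n$ (Corollary 2).

Section 2 contains the definitions, Section 3 the main results, Section 4 some applications, and Section 5 concluding remarks. The longer proofs are in the appendices.

*Related Works:* Summable perturbations preserve ergodicity; see [7]. Class $\mathcal P^*$, the class of chains with a uniformly positive absolute probability sequence, is studied in [8]. Within it, ergodicity is equivalent to a flow condition [9]. Saloff-Coste and Zúñiga [10] call for quantitative perturbation results for inhomogeneous Markov chains. Martin and Hendrickx [11] show with a three-agent example that reciprocation after unbounded delays can destroy convergence, and our construction for Theorem 3(b) borrows their mechanism.

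The closest quantitative results concern the *coin problem* in complexity theory. Improving on Brody and Verbin [13], Steinberger [14] proved that a read-once branching program of width $n$ and length $T$ cannot detect a bias much smaller than $(\log T)^{-(n-2)}$; see also [15]. We take two ideas from this literature: random restrictions that remove one state at a time, and nested AND-OR amplifiers. Those bounds grow with $T$. Programs in which every state has probability at least $p^*$ are treated in [16], with a loss that is polynomial in $1/p^*$. Our bound has no dependence on $T$, is logarithmic in the state probabilities, and distinguishes their ranks. To obtain it, we apply the restrictions to a dual martingale, whose values are separated by the absolute probabilities, and we do so one scale at a time.

**Terms and Notation:** Throughout, $n\ge3$ and $[n]=\{1,\dots,n\}$. A *chain* $A=\{A(k)\}_{k\ge0}$ is a sequence of row-stochastic $n\times n$ matrices, and $A(k_1:k_0)=A(k_1-1)\cdots A(k_0)$. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the $j$-th basis vector, $J=\mathbf 1\mathbf 1^T/n$, and $v_{(r)}$ for the $r$-th smallest entry of a vector $v$. The norm $\|\cdot\|$ is the largest absolute row sum. Logarithms are natural. The entropy $H(p)=-p\log p-(1-p)\log(1-p)$ is concave and satisfies
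$$\min\{p,1-p\}\le H(p)\le p\log(e/p).$$

## 2 Preliminaries

An *absolute probability sequence* for $A$ is a sequence of stochastic vectors with $\pi^T(k+1)A(k)=\pi^T(k)$. The entry $\pi_i(k)$ is the social power of agent $i$ at time $k$. The chain is *ergodic* if, for every $k_0$, $A(k:k_0)$ converges to a matrix with equal rows. This is equivalent to uniqueness of the absolute probability sequence [4, 5]. The chain is *strongly aperiodic* if $A(k)\ge\gamma I$ for some $\gamma>0$ and all $k$.

**Definition 1 (Relative Closeness).** Let $\varepsilon=\{\varepsilon(k)\}$ be a non-negative sequence. Chains $A$ and $B$ are *$\varepsilon$-close* if
$$|a_{ij}(k)-b_{ij}(k)|\le\varepsilon(k)\min\{a_{ij}(k),b_{ij}(k)\}\quad\text{for all }i,j,k.$$

Such chains have the same graph at every time.

**Definition 2 (Profile).** A *profile* is a family $\ell$ of non-decreasing sequences with $\ell_1(k)\ge\dots\ge\ell_{n-2}(k)\ge1$. Stochastic vectors $\pi(k)$ *have profile $\ell$* if $\pi_{(r)}(k)\ge e^{-\ell_r(k)}$ for all $r\le n-2$ and all $k$. We put
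$$\Lambda(k)=\ell_1(k)\,\ell_2(k)\cdots\ell_{n-2}(k).$$

Every positive sequence has a profile, for instance $\ell_r(k)=\max_{t\le k}\log(e/\pi_{(r)}(t))$. The agents that occupy the lowest ranks may change with time.

**Definition 3 (Reciprocity Slack).** For $S\subset[n]$, let $\mathrm{out}_S(k)=\sum_{i\in S,j\notin S}a_{ij}(k)$ and $\mathrm{in}_S(k)=\sum_{i\notin S,j\in S}a_{ij}(k)$. Given $p_0>0$, the *slack* of $A$ is
$$\beta(k)=\max_{S\subset[n]}\ \max_{0\le k_0\le k_1\le k+1}\ \sum_{t=k_0}^{k_1-1}\big(p_0\,\mathrm{out}_S(t)-\mathrm{in}_S(t)\big).$$

The slack is non-negative and non-decreasing. A chain is approximately reciprocal in the sense of [1] exactly when its slack is bounded for some $p_0$.

We use two classical facts about martingales.

- **Strassen's theorem [17].** Suppose finitely many laws on $[0,1]$ have the same mean, and $\mathbb E(Y_t-c)_+$ is non-decreasing in $t$ for each $c\in[0,1]$ when $Y_t$ has the $t$-th law. Then these laws are the marginals of a Markov martingale.
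- **Lépingle's inequality [18].** There is an absolute constant $C$ such that every real martingale $Y_0,\dots,Y_T$ satisfies
$$\mathbb E\max_{t_0<\dots<t_N}\sum_{a=1}^N|Y_{t_a}-Y_{t_{a-1}}|^3\le C\,\mathbb E|Y_T-Y_0|^3,$$
where the maximum is over all increasing sequences of times.

## 3 Main Results

### 3.1 Discrete Time

We first bound the total variation of a martingale that takes few values at each time. The induction requires a more general setting, in which states carry labels. The *rank* of a graph is the number of edges in a spanning forest.

**Definition 4 (Labeled System).** A *labeled system of order $m\ge1$* consists of the following.

1. A Markov chain $Z_0,\dots,Z_T$ with $Z_0$ constant. For $t\ge1$, its state space $\mathcal Z_t$ consists of two absorbing states $0,1$ and at most $m$ other states, called *free*. Moreover, $\mathcal Z_T=\{0,1\}$.
2. A label $y_t(z)$ for each state $z$ at each time $t$, in a common metric space with metric $\rho$. Let $\Gamma_t(s)$ be the graph on $\mathcal Z_t$ that joins distinct states whose labels are at distance less than $s$.
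3. Thresholds $L_1(t)\ge\dots\ge L_{m+1}(t)\ge1$, non-decreasing in $t$, such that $\Gamma_t(e^{-L_r(t)})$ has rank at most $r-1$ for all $r$ and all $1\le t\le T-1$.

The *energy* of the system is
$$\mathcal E=\mathbb E\max_{t_0<\dots<t_N}\sum_{a=1}^N\rho\big(y_{t_{a-1}}(Z_{t_{a-1}}),y_{t_a}(Z_{t_a})\big)^3 .$$

**Lemma 1.** For a labeled system of order $m$, let $M_t=\Pr(Z_T=1\mid Z_t)$ and $p=M_0$. There is a constant $C_m$, depending only on $m$, such that
$$\sum_{t=1}^T\frac{\mathbb E|M_t-M_{t-1}|}{L_1(t)\cdots L_{m-1}(t)}\le C_m\big(H(p)+\mathcal E\big).$$

Lemma 1 is proved in Appendix B. We now transfer it to averaging dynamics.

**Proposition 1 (Weighted Disagreement).** Let $\mu(k)$, $k_0\le k\le k_1$, be stochastic vectors with profile $\ell$ that satisfy $\mu^T(k+1)A(k)=\mu^T(k)$. Fix $j\in[n]$, and put $x(k)=A(k:k_0)e_j$, $p=\mu_j(k_0)$, and
$$V(k)=\sum_{i,i'}\mu_i(k+1)\,a_{ii'}(k)\,|x_{i'}(k)-x_i(k+1)|.$$
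Then, for a constant $K_0$ depending only on $n$,
$$\sum_{k=k_0}^{k_1-1}\frac{V(k)}{\Lambda(k+1)}\le K_0H(p).$$

*Proof.* For $y,c\in[0,1]$, define
$$F_k(y)=\sum_{i:\,x_i(k)>y}\mu_i(k),\qquad f_k(y)=\sum_i\mu_i(k)(x_i(k)-y)_+,\qquad g_k(c)=\int_0^1(F_k(y)-c)_+\,dy .$$
Since $\mu^T(k)x(k)=p$, we have $\int_0^1F_k=p$ and $f_k(y)=p-\int_0^yF_k$. As $F_k$ is non-increasing,
$$g_k(c)=\max_y\{p-f_k(y)-cy\},\qquad f_k(y)=\max_c\{p-g_k(c)-cy\}.\tag{1}$$
The second maximum is attained at $c=F_k(y)$.

Next,
$$f_k(y)-f_{k+1}(y)=\sum_i\mu_i(k+1)\Big[\sum_{i'}a_{ii'}(k)(x_{i'}(k)-y)_+-(x_i(k+1)-y)_+\Big].$$
Every bracket is non-negative by Jensen's inequality. At $y=x_i(k+1)$, the $i$-th term is half the contribution of row $i$ to $V(k)$. Together with (1), this gives $g_k\le g_{k+1}$ and
$$V(k)\le2n\max_y(f_k-f_{k+1})\le 2n\max_c(g_{k+1}-g_k).$$

Let $U$ be uniform on $[0,1]$. By Strassen's theorem, there is a Markov martingale $\{Y_k\}$ in which $Y_k$ has the law of $F_k(U)$. It starts at $Y_{k_0}=p$. Since $g_k(c)=\mathbb E(Y_k-c)_+$,
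$$V(k)\le2n\,\mathbb E|Y_{k+1}-Y_k|.\tag{2}$$

Append a last step that moves to $1$ with probability $Y_{k_1}$ and to $0$ otherwise. Take as states the possible values of $Y_k$ together with $0$ and $1$, and label each state by itself. These values are the $\mu(k)$-masses of nested subsets of $[n]$. Hence at most $n-1$ of them are free, and the gaps between consecutive values are masses of disjoint non-empty sets of agents.

Put $\ell_{n-1}=\ell_n=\ell_{n-2}$. By the profile assumption, at most $r-1$ gaps are smaller than $e^{-\ell_r(k)}$. We therefore have a labeled system of order $n-1$ with thresholds $\ell_r$, in which $M=Y$. By Lépingle's inequality, its energy is at most $Cp(1-p)\le CH(p)$. Lemma 1 and (2) complete the proof. ∎

**Theorem 1 (Perturbation Theorem).** There is a constant $K$, depending only on $n$, with the following property. Let $A$ have an absolute probability sequence $\pi$ with profile $\ell$, let $B$ be $\varepsilon$-close to $A$, and put
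$$\theta=\sup_k\ \varepsilon(k)\,\Lambda(k+1).$$

**(i)** For all $k_0\le k_1$, we have $\|A(k_1:k_0)-B(k_1:k_0)\|\le K\theta$.

**(ii)** If $\theta\le1/K$, then $B$ has a positive absolute probability sequence $\pi'$ with
$$\Big|\log\log\frac e{\pi'_j(k)}-\log\log\frac e{\pi_j(k)}\Big|\le K\theta\quad\text{for all }j,k.$$

**(iii)** If $\theta\le1/K$, then $B$ is ergodic if and only if $A$ is.

*Proof.* Let $A_s=(1-s)A+sB$ for $s\in[0,1]$. For a stochastic vector $\nu$, put $p(s)=\nu^TA_s(k_1:k_0)e_j$, $\mu^T(k)=\nu^TA_s(k_1:k)$, and $x(k)=A_s(k:k_0)e_j$. The rows of $B(k)-A(k)$ sum to zero, so
$$p'(s)=\sum_{k=k_0}^{k_1-1}\sum_{i,i'}\mu_i(k+1)\big(b_{ii'}(k)-a_{ii'}(k)\big)\big(x_{i'}(k)-x_i(k+1)\big).$$
Thus $|p'(s)|\le\sum_k\varepsilon(k)V(k)$, where $V$ is computed for $A_s$. Put $K_1=4^{n-2}K_0$. By Proposition 1, whenever $\mu$ has profile $4\ell$,
$$|p'(s)|\le K_1\theta\,p(s)\log\frac e{p(s)}\le K_1\theta.\tag{3}$$

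Assume first that $\theta\le1/(2K_1)$. Fix $k_1$, take $\nu=\pi(k_1)$, and denote the resulting vectors by $\mu^s(k)$. They are positive, because $A_s$ and $A$ have the same zero pattern. Put
$$D(s)=\max_{j,\ k\le k_1}\Big|\log\log\frac e{\mu^s_j(k)}-\log\log\frac e{\pi_j(k)}\Big|.$$
This function is continuous, and $D(0)=0$. As long as $D\le\log2$, we have $\mu_j^s(k)\ge\pi_j(k)^2/e$, so $\mu^s$ has profile $3\ell$. Integrating (3) then gives $D(s)\le K_1\theta s\le1/2<\log2$. Hence $D(s)\le K_1\theta$ on all of $[0,1]$. Letting $k_1\to\infty$ along a subsequence on which every $\mu^1(k)$ converges proves (ii).

Now take $\nu=(e_i+\pi(k_1))/2$. The corresponding vectors dominate $\mu^s/2$, so they have profile $4\ell$. Since $e_i=2\nu-\pi(k_1)$, two applications of (3) give
$$\|A(k_1:k_0)-B(k_1:k_0)\|\le3nK_1\theta .$$
This bound is trivial when $\theta>1/(2K_1)$, which proves (i). Take $K=6nK_1$. For $\theta\le1/K$, the bound is at most $1/2$, and (iii) follows from Lemma 2 in Appendix A. ∎

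For strongly aperiodic chains, we can state the hypothesis directly in terms of flows. No smallness of the constant is then needed.

**Theorem 2 (Chains with Growing Slack).** Let $A$ be strongly aperiodic, with slack $\beta(k)$ for some $p_0>0$. Let $B$ be $\varepsilon$-close to $A$, where
$$\sup_k\ \varepsilon(k)\,(1+\beta(k))^{n-2}<\infty .$$
Then $B$ is ergodic if and only if $A$ is.

*Proof.* Let $c=1+\sup_k\varepsilon(k)$. Each chain $A_s=(1-s)A+sB$ lies entrywise between $A/c$ and $cA$. So its diagonal entries are at least $\gamma/c$, and its slack for the parameter $p_0/c^2$ is at most $\beta(k)$.

Divide time into the intervals $I_j=\{k:2^j\le1+\beta(k)<2^{j+1}\}$. After each non-empty finite $I_j$, insert the extra step $(1-\delta_j)I+\delta_jJ$, where $\delta_j=e^{-2^j}$. Call the resulting chain $\tilde A_s$. Since $\sum_j\delta_j<\infty$, Lemma 2 shows that $\tilde A_s$ is ergodic if and only if $A_s$ is.

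Obtain an absolute probability sequence for $\tilde A_s$ as a subsequential limit of $n^{-1}\mathbf 1^T\tilde A_s(k_1:k)$. By Lemma 3 in Appendix A, products within $I_j$ have column sums at least $e^{-C2^j}$, with $C$ independent of $s$ and $j$. Hence the absolute probabilities just before and just after each step of $I_j$ are at least $n^{-1}\delta_je^{-C2^j}$. At these times, the sequence therefore has a profile whose components all equal $C'2^j$, with $C'$ independent of $s$ and $j$.

The relative difference between $\tilde A_s$ and $\tilde A_{s'}$ is at most $|s-s'|\varepsilon(k)$ at the original steps, and zero at the inserted ones. So Theorem 1(iii) applies whenever $|s-s'|$ is below a fixed positive constant. Finitely many such comparisons connect $s=0$ to $s=1$. ∎

The next theorem, proved in Appendix C, shows that the orders of magnitude in Theorems 1 and 2 cannot be improved.

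**Theorem 3 (Sharpness).** Let $\ell$ be a profile with $\ell_1(k)=O(\log k)$ and $\ell_r(2k)=O(\ell_r(k))$ for every $r$. Let $\varepsilon$ be non-increasing, with $\limsup_k\varepsilon(k)\Lambda(k)=\infty$.

**(a)** There are $\varepsilon$-close chains $A$ and $B$ such that $A$ has an absolute probability sequence with profile $C\ell$ for some constant $C$, $A$ is not ergodic, and $B$ is ergodic.

**(b)** If $\ell_1=\dots=\ell_{n-2}$, there are two $\varepsilon$-close strongly aperiodic chains of which exactly one is ergodic. Their non-zero entries are at least $1/4$, and their slack for $p_0=1/2$ is $O(\ell_1(k))$.

### 3.2 Some Interpretations of the Main Results

1. *Markov Chains:* Read backward in time, $A$ drives a Markov chain with marginals $\pi(k)$. A small bias in every transition can affect the final distribution substantially only by passing through improbable states. If one state at a time can have probability as low as $e^{-L}$, the bias can be amplified by a factor of order $L$. Each further state that may be improbable at the same time contributes another factor, up to $n-2$ factors in all.
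2. *Opinion Dynamics:* An agent who listens to another for $L$ consecutive rounds, without being listened to, has exponentially small social power at the start of those rounds. Errors in her weights accumulate over the $L$ rounds. Theorem 3 nests this effect, and Theorem 1 shows that no other mechanism is stronger by more than a constant factor.

### 3.3 Continuous Time

Consider $\dot x=A(t)x$, where $A(t)$ is locally integrable and has non-negative off-diagonal entries and zero row sums. Let $\Phi_A$ be the state-transition matrix. An absolute probability sequence now satisfies $\pi^T(t)\Phi_A(t,\tau)=\pi^T(\tau)$ for $t\ge\tau$. Profiles and ergodicity are defined as before, and $\varepsilon$-closeness is imposed only on off-diagonal entries.

**Theorem 4 (Continuous-time Analog of Theorem 1).** Let $A(t)$ have an absolute probability sequence with profile $\ell$, let $B(t)$ be $\varepsilon$-close to $A(t)$, and put $\theta=\sup_t\varepsilon(t)\Lambda(t)$. Then assertions (i)–(iii) of Theorem 1 hold, with state-transition matrices in place of backward products.

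*Proof.* Let $\mu^T(t)=\nu^T\Phi_A(t_1,t)$ have profile $\ell$, and let $x(t)=\Phi_A(t,t_0)e_j$. Apply Proposition 1 to the transition matrices over a partition of $[t_0,t_1]$, and discard the terms with $i=i'$.

Over a cell with $h=\int\|A\|$, the transition matrix is $I+\int A+O(h^2)$, and $\sum h^2\to0$ as the mesh tends to zero. The functions $\mu$ and $x$ are uniformly continuous, and $1/\Lambda$ is bounded and continuous outside a countable set. In the limit,
$$\int_{t_0}^{t_1}\frac{V(t)}{\Lambda(t)}\,dt\le K_0H(\mu_j(t_0)),\qquad V(t)=\sum_{i\ne i'}\mu_i(t)a_{ii'}(t)|x_{i'}(t)-x_i(t)|.$$

Along $A_s=(1-s)A+sB$, variation of constants gives $p'(s)=\int\mu^T(B-A)x\,dt$. Hence $|p'(s)|\le\int\varepsilon V\,dt$, and (3) holds. The rest of the proof of Theorem 1 applies unchanged. The function $D$ is continuous by compactness of $[0,t_1]$, and it suffices to take the subsequential limit at integer times. ∎

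## 4 Applications

All the bounds above hold for every $\varepsilon$-close chain. They therefore also cover errors that are random, dependent, or chosen as a function of the state.

### 4.1 Chains in Class $\mathcal P^*$

**Corollary 1.** Let $A$ have an absolute probability sequence with $\pi_{(r)}(k)\ge p_r$ for all $k$, where $0<p_1\le\dots\le p_{n-2}$. If $B$ is $\varepsilon$-close to $A$ for a constant $\varepsilon$, then
$$\sup_{k_0\le k_1}\|A(k_1:k_0)-B(k_1:k_0)\|\le K\varepsilon\prod_{r=1}^{n-2}\log\frac e{p_r}.$$
If both chains are ergodic, the same bound holds for $\sup_k\|\pi(k)-\pi'(k)\|_1$, where $\pi$ and $\pi'$ are their absolute probability sequences.

*Proof.* Apply Theorem 1(i) with $\ell_r=\log(e/p_r)$. For the last assertion, let $k_1\to\infty$. ∎

### 4.2 Networks with Few Negligible Agents

The next result allows absolute probabilities to vanish.

**Corollary 2.** Suppose $A$ has an absolute probability sequence in which, at each time, at most $d$ entries are smaller than a constant $p^*>0$. There is a constant $c=c(n,p^*)>0$ such that, if
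$$\varepsilon(k)\le c\,(\log(k+3))^{-\min\{d,\,n-2\}}\quad\text{for all }k,$$
then an $\varepsilon$-close chain is ergodic if and only if $A$ is. For $d\ge1$, the exponent cannot be lowered.

*Proof.* Replace $A(k)$ by $\tilde A(k)=(1-\delta_k)A(k)+\delta_kJ$, where $\delta_k=(k+3)^{-2}$, and do the same to the other chain. This preserves $\varepsilon$-closeness and, by Lemma 2, does not affect ergodicity.

Since $\sum_k\delta_k<1/2$, a subsequential limit of $\pi^T(k_1)\tilde A(k_1:k)$ dominates both $\pi^T(k)/2$ and $(\delta_k/n)\mathbf 1^T$. It therefore has a profile with $\ell_r=C\log(k+3)$ for $r\le d$ and $\ell_r=C$ for $r>d$, where $C=C(n,p^*)$. Now apply Theorem 1(iii). Sharpness follows from Theorem 3(a) for this profile. ∎

### 4.3 Limits of Connectivity Conditions

For strongly aperiodic chains with bounded slack, connectivity decides ergodicity [1]. This fails under any unbounded allowance for the slack, even if the weights are known up to a vanishing relative error.

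**Corollary 3.** Let $b(k)\ge1$ be non-decreasing and unbounded. There are two strongly aperiodic chains with the same graphs, non-zero entries at least $1/4$, slack $O(b(k))$, and ratios of corresponding non-zero entries tending to $1$, of which exactly one is ergodic.

*Proof.* Let
$$\lambda(k)=\min_{0\le t\le k}\Big\{b(t)+\log\frac{k+1}{t+1}\Big\}.$$
This sequence is non-decreasing and unbounded. It satisfies $1\le\lambda\le b$, $\lambda(k)=O(\log k)$, and $\lambda(2k)\le\lambda(k)+\log2$. Apply Theorem 3(b) with all $\ell_r=\lambda$ and $\varepsilon=\lambda^{-1/2}$. ∎

## 5 Conclusion

For a chain with a positive absolute probability sequence, sensitivity to relative errors is controlled by a product of logarithms of the $n-2$ smallest absolute probabilities. This product has the right order for every doubling profile of at most logarithmic growth. For strongly aperiodic chains, the result places approximate reciprocity at one end of a scale: bounded slack tolerates bounded errors, and slack $\beta(k)$ tolerates errors of order $(1+\beta(k))^{-(n-2)}$.

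The sharpness statements concern the worst chain with a given profile, so an individual chain may be more robust. We have not optimized the dependence of the constants on $n$. We also do not know whether Theorem 1(iii) holds for every finite $\theta$.

# Appendices

## A Auxiliary Lemmas

The first lemma is standard.

**Lemma 2.** Suppose $\|A(k_1:k_0)-B(k_1:k_0)\|\le1/2$ for all sufficiently large $k_0$ and all $k_1\ge k_0$. Then $A$ is ergodic if and only if $B$ is. The hypothesis holds if $\sum_k\|A(k)-B(k)\|<\infty$.

*Proof.* Let $\tau(P)$ be half the largest $\ell^1$ distance between two rows of $P$. It is submultiplicative, and $|\tau(P)-\tau(P')|\le\|P-P'\|$. Ergodicity of $A$ is equivalent to $\tau_A(k):=\lim_{k_1}\tau(A(k_1:k))=0$ for all $k$ [6].

If $\tau_A(k_0)>0$, then $\tau_A(k)\ge\tau_A(k_0)/\tau(A(k:k_0))\to1$. Hence $\tau_B(k)>0$ for large $k$. The converse is symmetric, and the last assertion follows by telescoping. ∎

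The second lemma is a quantitative form of the positivity theorem of [1]. Its proof adapts the sorted Lyapunov functions of [12].

**Lemma 3.** Suppose that $A(k)\ge\gamma I$ on $[k_0,k_1)$. Suppose also that $\sum_k(p_0\,\mathrm{out}_S(k)-\mathrm{in}_S(k))\le\beta$ for every $S$ and every subinterval, where $\beta\ge0$. Then every column sum of $A(k_1:k_0)$ is at least $e^{-C(1+\beta)}$, where $C=C(n,\gamma,p_0)$.

*Proof.* Define $d_S(k_0)=0$ and
$$d_S(k+1)=\big(d_S(k)+p_0\,\mathrm{out}_S(k)-\mathrm{in}_S(k)\big)_+,$$
so that $0\le d_S\le\beta$. Put $\lambda=1/(\gamma p_0)$, $C_0=1+e^{\lambda n}/\gamma$, and $R=C_0e^{\lambda\beta}$. Let $v_k(\emptyset)=0$, and let $v_k(S)=R^{|S|}e^{\lambda d_S(k)}$ for $S\neq\emptyset$.

Strictly enlarging a set multiplies $v_k$ by at least $C_0\ge2$, so $v_k$ is supermodular. By [19], the positively homogeneous function
$$U_k(x)=\int_0^\infty v_k(\{i:x_i>y\})\,dy$$
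is therefore superadditive on non-negative vectors.

Fix $S\ne\emptyset$, let $\mathbf 1_S$ be its indicator vector, and put $z=A(k)\mathbf 1_S$. On $S$ we have $z_i\ge z_*:=\max\{\gamma,1-\mathrm{out}_S\}\ge e^{-\mathrm{out}_S/\gamma}$. If $\mathrm{in}_S>0$, some $i\notin S$ has $z_i\ge\mathrm{in}_S/n$. Since $\mathrm{in}_S\le n$,
$$U_{k+1}(z)\ge v_{k+1}(S)\Big(z_*+(C_0-1)\frac{\gamma\,\mathrm{in}_S}n\Big)\ge v_k(S)\,e^{-\lambda\,\mathrm{in}_S}\Big(1+e^{\lambda n}\frac{\mathrm{in}_S}n\Big)\ge v_k(S).$$
The last step uses convexity of the exponential on $[0,n]$.

Decomposing $x\ge0$ into its level sets now gives $U_{k+1}(A(k)x)\ge U_k(x)$. Finally, $U_{k_0}(e_j)=R$ and $U_{k_1}(x)\le R^n\max_ix_i$. So column $j$ has an entry of size at least $R^{1-n}$. ∎

## B Proof of Lemma 1

Let $P_t$ be the transition kernel from time $t-1$ to time $t$, and write $M_t=h_t(Z_t)$. Distances between states mean distances between their labels. We use induction on $m$, and $C$ denotes constants that depend only on $m$. Every single increment satisfies
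$$\mathbb E|M_t-M_{t-1}|\le2\min\{p,1-p\}\le2H(p).\tag{4}$$

**The case $m=1$.** From a state of value $v\in(0,1)$, the martingale moves to the absorbing states $0$ and $1$ with probabilities $q_0$ and $q_1$, and otherwise to a single free state. Depending on whether that state's value lies above or below $v$, the expected absolute increment is $2q_0v$ or $2q_1(1-v)$.

The expected decrease of $H(M)$ is the expected relative entropy of the new Bernoulli law with respect to the old one. It is therefore at least
$$q_0\log\frac1{1-v}+q_1\log\frac1v\ge q_0v+q_1(1-v).$$
Summing over $t$ gives $\sum_t\mathbb E|M_t-M_{t-1}|\le2H(p)$.

Now let $m\ge2$. By (4), we need only treat the steps $2\le t\le T-1$. Put $\delta_i(t)=e^{-L_i(t)}$.

**Step 1: Sorting the transitions by scale.** For $z\in\mathcal Z_{t-1}$, let $\sigma(z)=\sigma_t(z)$ be a most likely successor of $z$. A *branch* is a pair $(z,u)$ with $u\ne\sigma(z)$ and $P_t(z,u)>0$. Its *size* is
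$$b(z,u)=\max\{\rho(z,u),\rho(z,\sigma(z))\}.$$
Distinct states of $\mathcal Z_t$ are at least $\delta_1(t)$ apart, so $b\ge\delta_1(t)/2$. The *class* of the branch is the largest $r\le m+1$ with $4b\ge\delta_r(t)$. Let
$$D_t^{r}=\sum_{(z,u)\text{ of class }r}\Pr(Z_{t-1}=z)\,P_t(z,u)\,|h_t(u)-h_t(\sigma(z))|.$$
The mean absolute deviation of a random variable is at most twice its mean distance from any constant. Hence $\mathbb E|M_t-M_{t-1}|\le2\sum_rD_t^r$.

Fix $r$. Form new thresholds $L'_1\ge\dots\ge L'_m$ by deleting $L_r$ and adding $\log(8m)$ to each of the others. Put $w=1/(L'_1\cdots L'_{m-2})$. This function is non-increasing in $t$ and at most $1$, and $1/(L_1\cdots L_{m-1})\le Cw/L_r$. It suffices to prove
$$\sum_{t=2}^{T-1}\frac{w(t)}{L_r(t)}D_t^r\le C\big(H(p)+\mathcal E\big).\tag{5}$$

Let $d_t(z)$ be the total probability of the class-$r$ branches from $z$. Since $P_t(z,u)\le P_t(z,\sigma(z))$,
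$$\delta_r(t)^3d_t(z)\le64(m+2)\sum_uP_t(z,u)\rho(z,u)^3 .$$
Therefore
$$\sum_t\delta_r(t)^3\,\mathbb E\,d_t(Z_{t-1})\le C\mathcal E.\tag{6}$$

**Step 2: A map that removes one state and one threshold.** Suppose step $t$ has a branch of class $r$. Let $(z^*,u^*)$ be one that maximizes $P_t(z,u)$, and let $b$ be its size. The state $z^*$ is free, since it has two successors. For $v\in\mathcal Z_t$, put
$$a(v)=\min\{\rho(z,v):z\ne z^*,\ \sigma(z)=v\},\qquad\min\emptyset=\infty .$$
Write $\{u^*,\sigma(z^*)\}=\{v_1,v_2\}$ with $a(v_1)\le a(v_2)$. Define $\phi_t(z^*)=v_1$ and $\phi_t(z)=\sigma(z)$ for $z\ne z^*$. Let $\mathcal Z'_t$ be the image of $\phi_t$. It contains both absorbing states.

The set $\mathcal Z'_t$ has at most $m-1$ free states. Indeed, if $a(v_1)<\infty$, it is the image of $\mathcal Z_{t-1}\setminus\{z^*\}$. Otherwise, $v_2$ is a free state outside the image.

For $v\in\mathcal Z'_t$, let $g(v)$ be a $\phi_t$-preimage of $v$ closest to $v$. Give $v$ the new label $(y_t(v),y_{t-1}(g(v)))$, and use the maximum metric on pairs. We claim that these labels satisfy the rank condition for the thresholds $L'$.

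Let $i\ne r$ and $s=\delta_i(t)$. Let $\Gamma'$ be the graph of the new labels at distance $s/(8m)$. It is a subgraph of $\Gamma_t(s)$, and the injection $g$ embeds it in $\Gamma_{t-1}(s)$. Both of these graphs have rank at most $i-1$, because $s\le\delta_i(t-1)$. This proves the claim for $i<r$.

For $i>r$, we must show that $\Gamma'$ has rank at most $i-2$. Here $b<s/4$.

*Case 1: $a(v_1)<s/2$.* Some $z_1\ne z^*$ satisfies $\phi_t(z_1)=\phi_t(z^*)$ and $\rho(z_1,z^*)<s$. At least one of $z_1,z^*$ lies outside the image of $g$. So the embedded copy of $\Gamma'$ avoids a non-isolated vertex of $\Gamma_{t-1}(s)$, and its rank is strictly smaller than that of $\Gamma_{t-1}(s)$.

*Case 2: $a(v_1)\ge s/2$.* The states $v_1,v_2$ are adjacent in $\Gamma_t(s)$. It suffices to show that no path of $\Gamma'$ joins them, since adding this edge to $\Gamma'$ then raises its rank. This is clear if $v_2\notin\mathcal Z'_t$. Otherwise, consider $f(v)=\rho(g(v),v)$. We have $f(v_1)\le b<s/4$ and $f(v_2)=a(v_2)\ge s/2$. Along an edge of $\Gamma'$, $f$ changes by less than $s/(4m)$, and a path has at most $m$ edges. So no such path exists, and the claim follows.

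**Step 3: A random restriction.** Where $\phi_t$ has been defined, put $\kappa_t=\frac12\min_zP_t(z,\phi_t(z))$. At all other steps, including $t=1$ and $t=T$, put $\kappa_t=0$ and $d_t=0$. Where $\phi_t$ is defined, $2\kappa_t\ge\min\{1/(m+2),P_t(z^*,u^*)\}$. Hence, at every step,
$$d_t(z)\le2(m+2)\kappa_t.$$
Also,
$$\tilde P_t(z,u):=P_t(z,u)-\kappa_t1_{\{u=\phi_t(z)\}}\ge P_t(z,u)/2 .$$

Let $\omega_t$ be independent Bernoulli variables with means $\kappa_t$, and call $t$ *frozen* if $\omega_t=1$. Given $\omega$, run $Z$ with the map $\phi_t$ at frozen steps and with the kernel $\tilde P_t/(1-\kappa_t)$ at the others. Then $Z$ has its original law. Moreover, $\Pr(Z_T=1\mid\mathcal G_t)=h_t(Z_t)$, where $\mathcal G_t$ is generated by $(\omega_{t'},Z_{t'})$ for $t'\le t$.

Let $0=t_0<\dots<t_N=T$ consist of $0$, $T$, and the frozen times. Given $\omega$, Step 2 shows that $\{Z_{t_l}\}$ is a labeled system of order $m-1$ with thresholds $L'$. At times $0$ and $T$ we use the labels $(y,y)$. Denote the martingale, initial value and energy of this system by $M^\omega_l$, $p^\omega$ and $\mathcal E^\omega$.

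At a frozen time $t$, the two coordinates of the new label of $Z_t$ are at most $\rho(Z_{t-1},Z_t)$ apart. The triangle inequality in $\ell^3$ therefore gives $\mathbb E\,\mathcal E^\omega\le27\mathcal E$. By concavity, $\mathbb EH(p^\omega)\le H(p)$.

The inductive hypothesis controls the increments of $M^\omega$ with the weights $w(t_l)$. By (4), replacing these with $w(t_{l-1})$ costs at most $2H(p^\omega)$, because $\sum_l(w(t_{l-1})-w(t_l))\le1$. Thus
$$\mathbb E\sum_lw(t_{l-1})\,|M^\omega_l-M^\omega_{l-1}|\le C\big(H(p)+\mathcal E\big).\tag{7}$$

**Step 4: Comparison with the restricted system.** On branches of class $r$, put
$$\nu_t(z,u)=P_t(z,u)\,\mathrm{sgn}\big(h_t(u)-h_t(\sigma(z))\big).$$
Choose $\nu_t(z,\sigma(z))$ so that each row of $\nu_t$ sums to zero, and set all other entries to zero. Let $\xi_t=0$ at frozen steps, and let
$$\xi_t=\frac{\nu_t(Z_{t-1},Z_t)}{\tilde P_t(Z_{t-1},Z_t)}$$
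at the others. Then
$$\mathbb E[\xi_t1_{\{Z_T=1\}}]=D_t^r,\qquad|\xi_t|\le2(m+2),\qquad\mathbb E\big[|\xi_t|\,\big|\,\mathcal G_{t-1}\big]\le2d_t(Z_{t-1}).$$

Given $\omega$, the $\xi_t$ are martingale differences. So the left side of (5) equals
$$\mathbb E\sum_l(M^\omega_l-M^\omega_{l-1})\sum_{t_{l-1}<t\le t_l}\frac{w(t)\,\xi_t}{L_r(t)}.$$
Put $X_l=\sum_{t_{l-1}<t\le t_l}|\xi_t|/L_r(t)$. For any $C_*>0$, the last expression is at most
$$C_*\,\mathbb E\sum_lw(t_{l-1})|M^\omega_l-M^\omega_{l-1}|+\mathbb E\sum_l(X_l-C_*)_+ .\tag{8}$$

It remains to bound the second term. Let $R_t$ be the sum of $|\xi_{t'}|$ over those $t'>t$ that precede the first frozen time after $t$. Thus $R_T=0$ and $R_{t-1}=1_{\{\omega_t=0\}}(|\xi_t|+R_t)$. With $c=1/(16(m+2))$, backward induction gives $\mathbb E[e^{cR_t}\mid\mathcal G_t]\le2$. Indeed, $e^{c|\xi_t|}\le1+2c|\xi_t|$, so
$$\mathbb E[e^{cR_{t-1}}\mid\mathcal G_{t-1}]\le\kappa_t+2(1-\kappa_t)+16c(m+2)\kappa_t=2 .$$

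Take $C_*=3/c+2(m+2)$. The excess $(X_l-C_*)_+$ is at most the sum of those terms of $X_l$ from which the remaining sum, including the term itself, exceeds $C_*$. Since $L_r\ge1$ is non-decreasing, a non-zero term of this kind satisfies $|\xi_t|+R_t>C_*L_r(t)$, and hence $cR_t>3L_r(t)$. By Markov's inequality and (6),
$$\mathbb E\sum_l(X_l-C_*)_+\le\sum_t\mathbb E\big[|\xi_t|1_{\{cR_t>3L_r(t)\}}\big]\le4\sum_t\delta_r(t)^3\,\mathbb E\,d_t(Z_{t-1})\le C\mathcal E .$$
Together with (7) and (8), this proves (5). ∎

## C Proof of Theorem 3

Let $d$ be the number of unbounded sequences among $\ell_1,\dots,\ell_{n-2}$. The hypotheses force $d\ge1$. We construct the chains in stages $q=1,2,\dots$. Stage $q$ uses integers
$$L_1\ge\dots\ge L_d\ge2\cdot8^dq,$$
to be chosen below, and the number $\eta=2^dq/(L_1\cdots L_d)\le1/8$.

**Step 1: The amplifier.** The step $(u\leftarrow v;\alpha)$ replaces $x_u$ by $(1-\alpha)x_u+\alpha x_v$. We call it a *copy* if $\alpha=1$. For distinct agents $u,v>j$, we define a sequence of steps $W_j(u,v)$. Let $W_0(u,v)$ be the single step $(u\leftarrow v;1-e^{-s_0})$. For $1\le j\le d$, let $W_j(u,v)$ consist of $N_j$ repetitions of the following:
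$$(j\leftarrow v;1),\qquad\text{then }W_{j-1}(j,u)\text{ repeated }L_j\text{ times},\qquad\text{then }(u\leftarrow j;1).$$

By induction, $W_j(u,v)$ changes only the agents $1,\dots,j,u$, and leaves each of them with a convex combination of the initial $x_u$ and $x_v$. It multiplies $x_u-x_v$ by $e^{-s_j}$, where
$$s_j=N_jf(L_js_{j-1}),\qquad f(y)=-\log(1-e^{-y}).$$
The series $f(y)=\sum_{i\ge1}e^{-iy}/i$ shows that $f(y)\ge e^{-y}$, and that $1\le-f'(y)/f(y)\le2$ for $y\ge1$.

We use two versions of the amplifier, with $s_0=\log2$ and $s_0=\log2+\eta$. They are $2\eta$-close. Let $s_j^-\le s_j^+$ be the two values of $s_j$, and put $D_j=\log(s_j^+/s_j^-)$. For $j<d$, take the least $N_j$ with $s_j^-\ge1/2$. For $j=d$, take the least $N_d$ with $s_d^+\ge1/2$. In each case, the value concerned lies in $[1/2,1]$.

We have $\eta\le D_0\le2\eta$. If $D_{j-1}\le1$, then $s_{j-1}^+-s_{j-1}^-$ lies in $[D_{j-1}/2,\,2D_{j-1}]$, so
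$$\tfrac12L_jD_{j-1}\le D_j\le4L_jD_{j-1}.$$
By the choice of $\eta$ and $L_d$, it follows that $D_j\le1$ for $j<d$ and $D_d\ge q$. Consequently,
$$s_d^+\ge\tfrac12,\qquad s_d^-\le e^{-q},\qquad s_j^+\le3,\qquad N_j\le e^{3L_j}.$$

The *level-$j$ items* are the copies and the sequences $W_{j-1}$ that appear in the definition of $W_j$. One $W_j$ has $N_j(L_j+2)\le e^{4L_j}$ of them. So $W_d$ contains at most $e^{4nL_j}$ level-$j$ items.

**Step 2: Two ideal chains.** In stage $q$, the agents $d+2,\dots,n$ first replace their values by their common average. Then $W_d(d+1,d+2)$ is run. The ideal chain $A$ uses the version with $s_d=s_d^-$, and the ideal chain $B$ uses the other one. Between stages, both use identity matrices.

Once agents $d+2,\dots,n$ agree, each stage multiplies $x_{d+1}-x_{d+2}$ by $e^{-s_d}$. It leaves agents $1,\dots,d$ between the previous values of these two agents. Since $\sum_qe^{-q}<\infty$ and $s_d^+\ge1/2$, the ideal $A$ is not ergodic and the ideal $B$ is ergodic.

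We now place the stages in time. After either of the modifications below, a stage has at most $e^{6nL_1}$ steps. Fix $a>0$ so small that $e^{6na\ell_1(k)}\le\sqrt k$ for large $k$. Choose rapidly increasing times $k_q$, put $L_j=\lfloor a\ell_j(k_q)\rfloor$, and place stage $q$ in $[k_q/2,k_q)$.

Since $\ell_d$ is unbounded and $\limsup\varepsilon\Lambda=\infty$, we can choose $k_q$ so that $L_d\ge2\cdot8^dq$ and $2\eta\le\varepsilon(k_q)$. The two chains are then $\varepsilon$-close. By the doubling condition, the parameters of stage $q$ satisfy
$$L_j\le C\ell_j(k)\quad\text{for all }k\ge k_q/2,\tag{9}$$
with $C$ independent of $q$.

**Step 3: Proof of (a).** To *soften* a step $P$ by $\delta$ is to replace it by $(1-\delta)P+\delta J$. Put $\delta_j=e^{-5nL_j}$, and modify stage $q$ of both chains as follows.

- Soften the opening step by $4^{-q}$.
- Soften each level-$j$ copy by $\delta_j$.
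- After each $W_{j-1}$, $1\le j\le d$, insert an identity step softened by $\delta_j$.

The softening parameters sum to less than $1/2$ over all stages. Hence $\varepsilon$-closeness is preserved, ergodicity is unaffected by Lemma 2, and every product dominates half of the corresponding ideal product.

Let $\pi$ be a subsequential limit of $n^{-1}\mathbf 1^TA(k_1:k)$, with $k_1$ running through the ends of stages. Just before a step softened by $\delta$, all entries of $\pi$ are at least $\delta/n$. In particular, from the end of stage $q-1$ up to the opening step of stage $q$, they are at least $4^{-q}/n$.

At times between stages, we also have $\pi_i\ge1/(4n)$ for all $i>d$. Indeed, over whole stages, the ideal products have $(d+1,d+1)$ entry at least $\exp(-\sum_qe^{-q})>1/2$, and they are doubly stochastic on $\{d+2,\dots,n\}$.

Now consider a time inside some $W_{r-1}(u,v)$, where $1\le r\le d+1$, and put $G=\{1,\dots,r-1,u\}$. The ideal product over the remaining steps of $W_{r-1}(u,v)$ leaves the $n-r$ agents outside $G$ unchanged. Its row $u$ is supported on $G\cup\{v\}$. The weight that this row puts on $v$ is at most the corresponding weight for the whole of $W_{r-1}(u,v)$, which is at most $1-e^{-3}$. So row $u$ puts weight at least $e^{-3}/n$ on some member of $G$.

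It follows that at least $n-r+1$ entries of $\pi$ are bounded below by $c\delta_r$ if $r\le d$, and by $c$ if $r=d+1$, where $c=c(n)>0$. For $r\le d$, every step of $W_d$ that is not inside a $W_{r-1}$ is softened by at least $\delta_r$. Thus, throughout $W_d$,
$$\pi_{(r)}\ge c\,e^{-5nL_r}\quad(r\le d),\qquad\pi_{(d+1)}\ge c .$$
Together with (9), the inequality $L_d\ge q$, and the bounds between stages, this shows that $\pi$ has profile $C\ell$ for some constant $C$.

**Step 4: Proof of (b).** Here $d=n-2$, all the $L_j$ of a stage equal one number $L$, and the opening step is the identity. Start again from the ideal chains, and put $M=8nL$. Replace each copy $(u\leftarrow v;1)$ by $M$ steps $(u\leftarrow v;\frac12)$ followed by $M$ steps $(v\leftarrow u;\frac12)$.

The product of these steps differs from the copy by at most $2^{1-M}$ in norm. A stage has at most $ne^{4nL}$ copies, so its product changes by at most $e^{-L}\le e^{-q}$. Lemma 2, applied to the chains of stage products, shows that $A$ remains non-ergodic and $B$ remains ergodic. All diagonal entries and all non-zero entries are now at least $1/4$.

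To bound the slack, divide each stage into units. A unit is a replaced copy, together with the run of $L$ steps $W_0$ immediately preceding it, if there is one. A unit involves only one pair of agents, and its total weights in the two directions both lie in $[M/2,M]$. So, for every $S$, a complete unit contributes at most $0$ to $\sum(\frac12\mathrm{out}_S-\mathrm{in}_S)$, and a partial unit contributes at most $M/2$.

An interval contains at most two partial units. Hence $\beta(k)$ is at most the value of $M$ in the last stage begun by time $k$. By (9), this is $O(\ell_1(k))$. ∎
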